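# Local Minimax Wavelet Estimation: A Proof Without Oracles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Efromovich and Smirnova (2014) stated the minimax rate for Gaussian regression over a local Besov class, together with a blockwise-shrinkage estimator attaining it. We give short, self-contained proofs for compactly supported wavelets. The lower bound, for $p,q\ge1$ and $\alpha+1/2-1/p>0$, follows from a two-point comparison. The upper bound, for $p\ge2$, $\alpha>1/2$ and wavelets that are Hölder of order $1/2$, follows from one identity: the error of a shrunken block is a convex combination of the noise and the negative of the signal. The estimator as originally printed needs three corrections, each shown to be necessary. With them, the upper bound holds for increasing blocks at every unknown noise level. For constant blocks it holds with an explicit remainder, and that part of the original statement is false when the threshold is too small relative to the noise.*

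**Keywords:** Adaptation, Besov space, Block shrinkage, Local minimax, Regression.

## 1. Introduction

Suppose that we observe
$$Y_l=f(l/n)+\sigma\epsilon_l,\qquad l=1,\dots,n, \tag{1.1}$$
where the errors $\epsilon_l$ are independent standard normal and $\sigma>0$ is unknown. An estimator $\check f$ is judged by its mean integrated squared error (MISE), $E\|\check f-f\|^2$. The symbol $\|\cdot\|$ denotes both the $L_2[0,1]$ norm and the Euclidean norm.

We use a periodized orthonormal wavelet basis generated by a bounded, compactly supported scaling function $\phi$, with $\int\phi=1$, and wavelet $\psi$. Write
$$f=\sum_{k=0}^{2^{j_0}-1}\kappa_k\phi_{j_0k}+\sum_{j\ge j_0}\sum_{k=0}^{2^j-1}\theta_{jk}\psi_{jk}, \tag{1.2}$$
and let $\theta_j$ be the vector of coefficients on scale $j$. For $1\le p,q\le\infty$ and $\alpha+1/2-1/p>0$ put
$$|f|_J:=\Big(\sum_{j\ge J}\big[2^{j(\alpha+1/2-1/p)}\|\theta_j\|_p\big]^q\Big)^{1/q},\qquad B^\alpha_{pqQ}:=\{f:\|\kappa\|_p+|f|_{j_0}\le Q\}, \tag{1.3}$$
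with a supremum over $j$ when $q=\infty$. If $p\ge2$ and $\alpha>0$, Hölder's inequality gives
$$\|\theta_j\|\le2^{-j\alpha}|f|_J\quad(j\ge J),\qquad \sum_{j\ge J}\|\theta_j\|^2\le C2^{-2\alpha J}|f|_J^2. \tag{1.4}$$
Throughout, $n\ge2^{j_0+2}$. The letters $C$ and $c$ denote positive constants that depend neither on $n$ nor on the function $f$ within the class considered.

The classical minimax rate over $B^\alpha_{pqQ}$ is $n^{-2\alpha/(2\alpha+1)}$. For $q<\infty$, faster convergence is possible at individual functions and on compact subsets; see Brown, Low and Zhao (1997) and Zhang (2005). Efromovich and Smirnova (2014), hereafter ES, quantified the gain by a minimax rate over a shrinking class around a pivot. Their lower bound uses a Gaussian prior that lies in the class only with high probability, and then a Bayes risk bound from Efromovich (2000b). Their upper bound passes through a projection estimate, a termwise oracle and a blockwise oracle, and ends by invoking the oracle inequality of Efromovich (2000a).

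Other routes to bounds for block shrinkage are known. Cai (1999) uses Stein's unbiased risk estimate for the continuous James–Stein rule with known variance. The ES rule, however, is discontinuous and estimates the variance. Closest to our argument is the pathwise method, which goes back to Donoho (1995). It is applied to blocks by Chesneau, Fadili and Starck (2010) and by Klopp and Noskov (2026, Lemma C.1). Both papers compare the norm of the noise with half the threshold, which is too crude for the ES threshold $\nu=1$ when $\sigma=1$.

We use a form of the pathwise method that has a three-line proof, allows any fraction of the threshold, and allows the threshold to depend on the data. It replaces the whole chain of oracles, and only crude bounds on the variance estimate are then needed. For the lower bound we use the hypercube method of Assouad (1983), with a cube that lies entirely inside the local class. No risk bound is imported from the literature.

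Section 2 states the two theorems. Section 3 shows why the printed statements of ES need correction. Section 4 contains the proofs.

## 2. Local Minimax Theory

Fix a pivot $f_0$ whose Besov norm in (1.3) equals $Q_0<\infty$ and which has infinitely many nonzero coefficients. Set $T_j:=|f_0|_j^2>0$. Let $J(\lambda)$ be the least integer $j\ge j_0$ with $2^{j(2\alpha+1)}>\lambda n$, and define
$$\lambda_n:=\sup\{\lambda>0:\lambda\le T_{J(\lambda)}\},\qquad J_n:=J(\lambda_n),\qquad K:=2^{J_n}. \tag{2.1}$$
The local class is
$$\mathcal F_n:=\{f:\ f\text{ and }f_0\text{ have the same }\kappa\text{ and the same }\theta_j\text{ for }j<J_n,\ \ |f|_{J_n}^2\le\lambda_n\}. \tag{2.2}$$

Let us check that this is the class of ES. They take $q$ finite, write a maximum in (2.1), and impose $f\in B^\alpha_{pqQ_0}$ in place of the last condition in (2.2). Since the coarse coefficients are fixed, their condition says that $|f|^2_{J_n}\le T_{J_n}$. The function $J(\lambda)$ is constant immediately to the right of $\lambda_n$, so $T_{J_n}\le\lambda_n$, with equality exactly when the maximum exists. Thus $\mathcal F_n$ equals their class whenever their class is defined, and it extends the definition to every $n$. Also $\lambda_n\le T_{j_0}\le Q_0^2$, so $\mathcal F_n\subset B^\alpha_{pq,2Q_0}$.

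For fixed $x>0$ the index $J(x/n)$ does not depend on $n$. Hence $x/n$ belongs to the set in (2.1) for large $n$, and so $n\lambda_n\to\infty$. It follows that $n\lambda_n<K^{2\alpha+1}\le Cn\lambda_n$, and therefore
$$\frac Kn\ \asymp\ \lambda_nK^{-2\alpha}\ \asymp\ r_n:=\lambda_n^{1/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}. \tag{2.3}$$
If $q<\infty$, then $\lambda_n\le T_{J_n-1}\to0$, and $r_n$ is faster than the classical rate.

**Theorem 2.1** (Lower Bound). *Let $p,q\ge1$ and $\alpha+1/2-1/p>0$. In model (1.1),*
$$\inf_{\check f}\sup_{f\in\mathcal F_n}E\|\check f-f\|^2\ge c\,r_n, \tag{2.4}$$
*even if the estimators $\check f$ may use $f_0,\alpha,p,q$ and $\sigma$.*

We now define the estimator. Put $m:=\lfloor\log_2n\rfloor$ and $N:=2^m$. The cascade algorithm needs a dyadic number of observations, so we retain those with the distinct indices $l_i:=\lceil(i+1)n/N\rceil$, $0\le i<N$. For dyadic $n$ these are all the observations. The algorithm returns the coefficients in
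$$N^{-1/2}\sum_{i=0}^{N-1}Y_{l_i}\phi_{mi}=\sum_k\hat\kappa_k\phi_{j_0k}+\sum_{j=j_0}^{m-1}\sum_k\hat\theta_{jk}\psi_{jk}. \tag{2.5}$$
This is an orthogonal change of basis, so the coefficients are independent and normal with variance $v:=\sigma^2/N$. Let $\Phi$ be the standard normal distribution function, and estimate $\sigma$ by
$$\hat\sigma:=z^{-1}N^{1/2}\operatorname{median}_k|\hat\theta_{m-1,k}|,\qquad z:=\Phi^{-1}(3/4). \tag{2.6}$$
We read the factor $1.48$ of ES as the usual rounding of $1/z$.

Let $b_n$ be the largest power of two not exceeding $\log_2n$. Divide scale $j$ into consecutive blocks of length $L_j$, using either

- *increasing blocks*, $L_j:=\min(2^j,\,b_n2^{\lfloor(j-j_0)/3\rfloor})$, or
- *constant blocks*, $L_j:=\min(2^j,\,b_n)$.

Fix $\nu>0$. ES take $\nu=1$ for increasing blocks and $\nu=4$ for constant blocks. For a block $y$ of $L$ empirical coefficients put $\hat\Theta:=\|y\|^2/L-\hat\sigma^2/N$ and
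$$w:=\frac{\hat\Theta}{\hat\Theta+\hat\sigma^2/N}\,I(\hat\Theta>\nu/N)=\Big(1-\frac{L\hat\sigma^2}{N\|y\|^2}\Big)I(\|y\|>t),\qquad t^2:=\frac{L(\hat\sigma^2+\nu)}N. \tag{2.7}$$
The estimator $\hat f$ is the right side of (2.5) with every block $y$ replaced by $wy$. The upper bound uses only the following properties of the weight, which are immediate from (2.7):
$$0\le w\le1,\qquad w=0\ \text{ if }\ \|y\|\le t,\qquad(1-w)\|y\|\le t. \tag{2.8}$$

**Theorem 2.2** (Upper Bound). *Let $p\ge2$, $q\ge1$, $\alpha>1/2$ and $\sigma,\nu>0$. Let $\phi$ and $\psi$ be Hölder of order $1/2$.*

*(i) With increasing blocks,*
$$\sup_{f\in\mathcal F_n}E\|\hat f-f\|^2\le Cr_n, \tag{2.9}$$
$$\sup_{f\in B^\alpha_{pqQ}}E\|\hat f-f\|^2\le Cn^{-2\alpha/(2\alpha+1)}. \tag{2.10}$$

*(ii) Put $\rho:=1+\nu/\sigma^2$ and $\beta:=(\rho-1-\ln\rho)/\ln16$. With constant blocks, both bounds hold with $Cn^{-\gamma}$ added to the right side, for any $\gamma<\beta$. In particular, (2.9) holds if $\beta>1$, and (2.10) holds if $\beta>2\alpha/(2\alpha+1)$.*

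The Hölder condition follows from the assumption of ES that the wavelet regularity exceeds $\alpha$. The estimator uses none of $f_0,\alpha,p,q,Q,\sigma$. Theorems 2.1 and 2.2(i) together give the main conclusion of ES: a single data-driven estimator attains both the local minimax rate and the classical global rate.

## 3. Application: Checking the Printed Statements

This section is not used in the proofs of the two theorems. It shows that our departures from the text of ES are forced.

We begin with the remainder in Theorem 2.2(ii). Its exponent cannot be improved when $\beta<1$.

**Proposition 3.1** (Constant Blocks). *Under the assumptions of Theorem 2.2, use constant blocks and let $\beta<\gamma<1$. For each $f\in B^\alpha_{pqQ}$ we have $E\|\hat f-f\|^2\ge n^{-\gamma}$ for all sufficiently large $n$ of the form $2^{2^i-1}$.*

For $\sigma=1$ and $\nu=4$ we get $\beta=0.862\ldots<8/9$. Hence (2.10) fails for $\alpha=4$, contrary to the constant-block case of Theorem 2.2 of ES. On the other hand, $\nu\ge4.5\sigma^2$ gives $\beta>1$. If $\nu$ is replaced by $\nu\hat\sigma^2$ in (2.7), the proof of Theorem 2.2 applies unchanged with $\rho=1+\nu$. The choice $\nu=4.5$ then repairs the constant-block estimator for every $\sigma$.

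Next come the three corrections to the estimator.

*Absolute values in (2.6).* ES print the median of the signed coefficients. At $f=0$ this gives $\hat\sigma\to0$ in probability. If $\sigma^2>\nu$, the weight of each block on scale $m-2$ then tends to one in probability, and the MISE does not tend to zero.

*The cap $L_j\le2^j$.* Without it, each fixed scale eventually contains no complete block and drops out of the printed sum.

*Cascade coefficients.* ES define $\hat\theta_{jk}=n^{-1}\sum_lY_l\psi_{jk}(l/n)$ for $j\le m$, take the median on scale $m$, and remark that the cascade algorithm is used in practice. The two definitions differ, and the theorem is false for the first.

To see this, take $n=2^m$, $1/2<\alpha<0.55$, and Daubechies' four-coefficient wavelet, for which $|\sum_l\psi(l)|=\sqrt3$. Let $f$ be smooth, supported in $[0,1/4]$, and equal to $M$ on a subinterval. For large $n$, at least a fifth of the coefficients on scale $m$ are both free of signal and at least as large as the median in absolute value. Hence $E\hat\sigma^2\le C_0$ with $C_0$ independent of $M$. A block on scale $m$ located inside the subinterval has zero true coefficients, while (2.8) gives
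$$E\|wy\|\ge\|Ey\|-Et\ge(L/n)^{1/2}\big[\sqrt3M-(C_0+\nu)^{1/2}\big].$$
Such blocks contain a fixed fraction of the $n$ coefficients. For large fixed $M$ the MISE therefore stays away from zero.

Finally, when the maximum in (2.1) does not exist, one cannot simply use the supremum and keep the constraint $|f|^2_{J_n}\le T_{J_n}$. The upper bounds survive, because that class is contained in $\mathcal F_n$, but the lower bound can fail. Take $p\ge2$, $\alpha>0$, $T_j=2^{-j^2}$ and $n=\lceil2^{i(2\alpha+1)}/T_i\rceil$. Then $\lambda_n=2^{i(2\alpha+1)}/n\sim T_i$ and $J_n=i+1$. By (1.4), the pivot itself is an estimate with loss at most $CT_{i+1}K^{-2\alpha}=o(r_n)$ over that class.

## 4. Proofs

*Proof of Theorem 2.1.* Write $J=J_n$, and let $g$ be the expansion of $f_0$ with the scales $j\ge J$ deleted. For $\omega\in\{-1,1\}^K$ put
$$f_\omega:=g+\delta\sum_{k=0}^{K-1}\omega_k\psi_{Jk},\qquad\delta:=\lambda_n^{1/2}K^{-\alpha-1/2}.$$
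Then $|f_\omega|_J^2=\lambda_n$, so every $f_\omega$ belongs to $\mathcal F_n$. Also $n\delta^2<1$ by the definition of $K$.

Changing the sign of $\omega_k$ moves the mean of $(Y_1,\dots,Y_n)$ by the distance $2\sigma d_k$, where $d_k^2:=\delta^2\sigma^{-2}\sum_l\psi_{Jk}^2(l/n)$. Since $\psi$ is bounded and compactly supported, $\sum_k\psi_{Jk}^2\le AK$ for a constant $A$. Hence $\sum_kd_k^2\le AK/\sigma^2$, and at least $K/2$ indices satisfy $d_k\le d:=(2A)^{1/2}/\sigma$.

Fix such an index $k$ and all the other signs. Let $p_+$ and $p_-$ be the two densities of the data, and let $\check\theta_k:=\int\check f\psi_{Jk}$. Because $(x-\delta)^2+(x+\delta)^2\ge2\delta^2$,
$$\tfrac12\int\big[(\check\theta_k-\delta)^2p_++(\check\theta_k+\delta)^2p_-\big]\ge\delta^2\int\min(p_+,p_-)=2\delta^2\Phi(-d_k)\ge2\delta^2\Phi(-d).$$
Average over the other signs and sum over these indices. By Bessel's inequality, the average MISE over the cube is at least $K\delta^2\Phi(-d)=\lambda_nK^{-2\alpha}\Phi(-d)$. Now (2.3) gives (2.4). ∎

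*Proof of Theorem 2.2.* Let $f\in B^\alpha_{pqQ}$. Steps 1 and 2 control the sampling error and $\hat\sigma$. Step 3 is the main inequality, and Step 4 sums it over blocks.

**Step 1: sampling.** Put $x_i:=l_i/n$ and $\bar f:=N^{-1/2}\sum_if(x_i)\phi_{mi}$. The wavelet coefficients $\bar\theta_{jk}$ of $\bar f$ are the means of the $\hat\theta_{jk}$. We claim that
$$\|\bar f-f\|^2\le C/N. \tag{4.1}$$
Bounds of this kind are classical; see Donoho and Johnstone (1999). The direct argument below is a discrete form of the fact that such Besov functions have bounded quadratic variation.

For $u$ in the support of $\phi$, define a seminorm on periodic functions by
$$D_u(g)^2:=\sum_{i=0}^{N-1}\big[g(x_i)-g((i+u)/N)\big]^2.$$
Both arguments of $g$ lie within $C/N$ of $i/N$. For $g=\psi_{jk}$ the sum has at most $C\max(N2^{-j},1)$ nonzero terms. By boundedness and the Hölder condition, each term is at most $C2^j\min(2^j/N,1)$. Hence $D_u(\psi_{jk})^2\le C2^j$, and likewise $D_u(\phi_{j_0k})\le C$.

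Only boundedly many wavelets of one scale are nonzero at any point. The Cauchy–Schwarz inequality and (1.4) therefore give
$$D_u\Big(\sum_k\theta_{jk}\psi_{jk}\Big)\le C2^{j/2}\|\theta_j\|\le C2^{-j(\alpha-1/2)}.$$
The same bound holds for the supremum norm, so (1.2) converges uniformly, and we identify $f$ with its sum. Summing over $j$ yields $D_u(f)\le C$.

Since $\int\phi=1$,
$$\langle\bar f-f,\phi_{mi}\rangle=N^{-1/2}\int\big[f(x_i)-f((i+u)/N)\big]\phi(u)\,du.$$
By Minkowski's inequality, the vector of these coefficients has norm at most $N^{-1/2}\int D_u(f)|\phi(u)|\,du\le CN^{-1/2}$. The rest of $\bar f-f$ lies on the scales $j\ge m$ and has squared norm at most $CN^{-2\alpha}$ by (1.4). This proves (4.1).

**Step 2: the median.** Put $\hat\tau:=\hat\sigma^2+\nu$. We claim that
$$E\hat\tau\le C,\qquad P(\hat\tau<s\sigma^2)\le C/N\quad\text{for each fixed }s<\rho. \tag{4.2}$$
At least $N/4$ of the $N/2$ values in (2.6) are no smaller than their median. Hence $\hat\sigma^2\le4z^{-2}\|\hat\theta_{m-1}\|^2$. The right side has mean $4z^{-2}(\sigma^2/2+\|\bar\theta_{m-1}\|^2)$, which is bounded by (1.4) and (4.1).

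For the second claim it suffices to bound $P(\hat\sigma<\zeta\sigma)$ for fixed $0<\zeta<1$. On this event at least half of the independent values $|\hat\theta_{m-1,k}|$ are below $\zeta zv^{1/2}$. A normal variable is most likely to fall in a symmetric interval when its mean is zero. So each value is below this level with probability at most $2\Phi(\zeta z)-1<1/2$, and Chebyshev's inequality gives the bound $C/N$.

**Step 3: one block.** Write a block as $y=\mu+\xi$, where $\mu$ is its mean and $\xi$ is the noise. For any $0<\eta<1$, properties (2.8) imply the pathwise inequalities
$$\|wy-\mu\|\le\|\xi\|+t, \tag{4.3}$$
$$\|wy-\mu\|^2\le(1-\eta)^{-2}\|\mu\|^2+\|\xi\|^2I(\|\xi\|>\eta t). \tag{4.4}$$
The first follows from $wy-\mu=\xi-(1-w)y$. For the second, note that
$$wy-\mu=w\xi+(1-w)(-\mu),$$
so $\|wy-\mu\|\le\max(\|\xi\|,\|\mu\|)$. This proves (4.4) when $\|\xi\|>\eta t$, and the case $w=0$ is trivial. In the remaining case $\|y\|>t$ and $\|\xi\|\le\eta t$, so $\|\mu\|>(1-\eta)t\ge(1-\eta)\|\xi\|$. This proves (4.4).

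We now take expectations. By (4.3) and (4.2),
$$E\|wy-\mu\|^2\le CL/N. \tag{4.5}$$
Fix $a\in(1,\rho)$ and choose $\eta<1$ with $a/\eta^2<\rho$. Since $t^2=L\hat\tau/N$,
$$\|\xi\|^2I(\|\xi\|>\eta t)\le\|\xi\|^2I(\|\xi\|^2>aLv)+aLv\,I(\hat\tau<a\sigma^2/\eta^2).$$
The variable $X:=\|\xi\|^2/v$ is chi-square with $L$ degrees of freedom, so $E\{Xe^{sX}\}=L(1-2s)^{-L/2-1}$ for $s<1/2$. Taking $s=(1-1/a)/2$ gives
$$E\{XI(X>aL)\}\le E\{Xe^{s(X-aL)}\}=aLe^{-h(a)L},\qquad h(a):=(a-1-\ln a)/2>0.$$
Together with (4.4) and (4.2), this yields
$$E\|wy-\mu\|^2\le C\|\mu\|^2+C\frac LN\Big(e^{-h(a)L}+\frac1N\Big). \tag{4.6}$$
No independence between $\hat\sigma$ and the block was used.

**Step 4: summation.** Let $J\ge j_0$ be any integer. Apply (4.5) on the scales $j<J$ and (4.6) on the scales $j\ge J$. The scaling coefficients contribute $2^{j_0}v$, and the block lengths sum to less than $N$. By (4.1) we may replace $\bar f$ by $f$, and $\bar\theta_j$ by $\theta_j$, at the cost of a constant factor and a term $C/N$. Using (1.4) and $N>n/2$, we obtain
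$$E\|\hat f-f\|^2\le C\Big(\frac{2^J}n+2^{-2\alpha J}|f|_J^2+R_n\Big),\qquad R_n:=\frac1N\sum_{j=j_0}^{m-1}2^je^{-h(a)L_j}. \tag{4.7}$$

For increasing blocks, $L_j\ge2^{\lfloor(j-j_0)/3\rfloor}$. The sum is then bounded, and $R_n\le C/n$.

For constant blocks, $e^{-h(a)L_j}\le e^{-h(a)2^j}+e^{-h(a)b_n}$ and $b_n>\ln n/\ln4$. Hence $R_n\le C/n+n^{-h(a)/\ln4}$. Since $h(\rho)/\ln4=\beta$, choosing $a$ close to $\rho$ gives $R_n\le C/n+n^{-\gamma}$.

For $f\in\mathcal F_n\subset B^\alpha_{pq,2Q_0}$, take $J=J_n$ in (4.7) and use $|f|^2_{J_n}\le\lambda_n$ and (2.3). For $f\in B^\alpha_{pqQ}$, take $2^J\asymp n^{1/(2\alpha+1)}$ and use $|f|_J\le Q$. In both cases $1/n\le2^J/n$ is absorbed into the main term. All assertions follow. ∎

*Proof of Proposition 3.1.* Here $N=n$ and $b_n=(1+\log_2n)/2$. Fix $a>\rho$ with $h(a)<\gamma\ln4$.

By (1.4) and (4.1), $N\|\bar\theta_{m-1}\|^2\le C$. So for each $\varepsilon>0$, only boundedly many means on scale $m-1$ exceed $\varepsilon N^{-1/2}$ in absolute value. The law of large numbers then gives $\hat\sigma\to\sigma$ in probability. Thus the event $G:=\{\hat\sigma^2+\nu<a\sigma^2\}$ has probability tending to one, and it is independent of scale $m-2$.

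For large $n$ that scale has $N/(4L)$ blocks of length $L=b_n$. On $G$, a block with $\|y\|^2>aLv$ has weight $w\ge\nu/(a\sigma^2)$. A noncentral chi-square variable is stochastically larger than a central one, so $P(\|y\|^2>aLv)\ge P(\chi_L^2>aL)$. Summing over these blocks,
$$E\|\hat f-f\|^2\ge\tfrac12\sum E\|wy\|^2-\|\theta_{m-2}\|^2\ge cP(\chi^2_L>aL)-Cn^{-2\alpha}.$$
Cramér's large deviation theorem for the chi-square law states that $L^{-1}\ln P(\chi^2_L>aL)\to-h(a)$ for $a>1$. The probability above is therefore $n^{-h(a)/\ln4+o(1)}$. Since $h(a)/\ln4<\gamma<1<2\alpha$, the claim follows. ∎

## 5. Conclusion

The local minimax theorem of ES needs neither a Gaussian prior nor an oracle inequality. One cube of functions gives the lower bound. For the upper bound, (4.3) handles the coarse scales and (4.4) the fine ones, and the local and global rates are two choices of $J$ in (4.7). The argument covers the sampled regression model with unknown variance.

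The upper bound is proved for the corrected estimator, because it is false for the printed one. With increasing blocks it holds throughout the range $p\ge2$, $q\ge1$, $\alpha>1/2$, $\sigma>0$. With constant blocks it carries a remainder whose exponent is sharp for $\beta<1$. We have not settled the boundary cases, namely $\beta=1$ for the local bound and $\beta=2\alpha/(2\alpha+1)$ for the global one.
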